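# Secant Bootstrapping Without Lipschitz Constants: Dimension-Free Toward Noise, Θ(d/log d) Toward Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Secant losses teach a model to integrate a diffusion ODE by regressing on the velocity at a random point of its own predicted path. They are known to be correct on short intervals and are expected to reach long ones by bootstrapping. We determine how fast this happens for the interior-point loss, in function space and for arbitrary bounded data. From data to noise, training reaches any relative accuracy in a number of steps that is independent of the dimension and of the data distribution, even with one Monte Carlo sample per step. This follows from a Picard theorem with no Lipschitz constant: for convex potentials with bounded gradients, Picard iteration with damping $\eta$ reaches error $O(1/\log(1/\eta))$, and this rate is optimal. From noise to data, the worst-case training time in dimension $d$ is $\Theta(d/\log d)$. The lower bound holds for every step-size schedule, with an exact teacher and nearly Gaussian data. Regressing clean data on the learned noise gives a one-step generator that avoids this barrier.

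## 1 Introduction

Diffusion models generate samples by solving a probability flow ODE [2, 3], which takes many network evaluations. Few-step models learn the solution map of the ODE instead, usually from a differential identity [4–6]. Liu and Yue [1] use the integral identity. Their *secant losses* regress the average velocity over an interval on the velocity at one random intermediate time, with the intermediate state supplied by a frozen copy of the model. Training is therefore a form of Picard iteration.

Their guarantees assume a Lipschitz constant $L$ and cover intervals of length about $1/L$. Longer intervals are left to bootstrapping, and the gap between one-step and eight-step generation is listed as a limitation. The classical extension of Picard's argument to long intervals [18] costs a factor exponential in $L$. For data of radius $R$ and noise levels down to $t$, the exponent can be of order $R^2/t^2$, which grows with the dimension.

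We show that the cost of bootstrapping depends on the direction of time. Toward noise, the nonlinear part of the diffusion field is minus the gradient of a convex function. For such fields we prove that damped Picard iteration needs no Lipschitz constant at all (Theorem 2), and we find its exact worst-case rate (Proposition 4). Consequently, one step size and one number of steps learn the data-to-noise map for all bounded distributions in all dimensions (Theorem 3).

Toward data, the training time is at most of order $d/\log d$, and this order is attained (Theorem 5). In the hard example the data are within $d^{-10}$ of a standard Gaussian. The model starts from the tangent, collapses onto modes of negligible mass, and stays there for a time of order $d/\log d$.

This suggests bootstrapping only toward noise and obtaining the generator by an ordinary regression (Theorem 6). On the hard example, this reduces the number of bootstrapping steps to a constant. For every distribution, it reduces the training time to $\tilde O(\sqrt d)$.

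## 2 Related Work

**Convergence of stop-gradient training.** Shen et al. [7] and Nath et al. [8] solve the functional gradient flows of the MeanFlow and Lagrangian losses. The MeanFlow flow converges at a dimension-free rate, while the Lagrangian bound in [8] carries a factor $e^L$. Nath et al. also show that gradient descent on either loss can diverge for every fixed step size. They obtain convergence of normalized MeanFlow to a neighborhood of the solution under a growth assumption on the residuals. We also work in function space, but with the integral loss and with finite steps. Our lower bound does not apply to the differential losses.

**Picard iteration and diffusion samplers.** Picard iteration underlies parallel diffusion sampling [9], where polylogarithmic round bounds assume a Lipschitz score [10]. Without smoothness, other algorithms use $\tilde O(\sqrt d)$ rounds [11] or queries [12, 13]. The lower bounds of [14, 15] apply to all samplers and use inexact scores. Theorem 5 concerns one algorithm with the exact score, and shows that Picard iteration on the whole interval is almost quadratically slower than the best samplers. Random codebooks appear in the hard instances of [14–16]. Gao and Jiao [16] gain a factor $\log d$ in the analyticity radius of the denoiser by combining posterior exponential moments with a covariance bound. The logarithm in our upper bound comes from the same combination.

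**Other ideas we use.** Undamped Picard iteration can fail without a Lipschitz condition, even when the solution is unique [17]. The one-sided regularity of the noising flow is known; see for example [21]. Our positivity inequality is a weighted Zames–Falb inequality [19, 20]. Its combination with a logarithmic filter is, to our knowledge, new. Training on pairs of real data and inverted noise has been used in practice [22]. The Lipschitz extension in Theorem 6(b) follows the method of Crippa and De Lellis [23].

## 3 Diffusion Models

Let $p$ be a distribution supported in the ball of radius $R$ in $\mathbb R^d$, and let $\gamma_d=\mathcal N(0,I)$. For independent $x_0\sim p$ and $z\sim\gamma_d$, let $x_r=(1-r)x_0+rz$, with law $p_r$. The probability flow ODE is

$$
\frac{dX}{dr}=v(X,r),\qquad v(x,r)=\frac{x-D_r(x)}{r},\qquad D_r(x)=\mathbb E[x_0\mid x_r=x].
\tag{1}
$$

Its flow carries $p_t$ to $p_s$ for all $t,s\in(0,1]$. We write $\lambda=(1-r)/r$ and $V=\|\mathrm{Cov}(z\mid x_r)\|_{\rm op}$. The following facts are standard.

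**Proposition 1.** *We have $\nabla D_r(x)=\frac{1-r}{r^2}\mathrm{Cov}(x_0\mid x_r=x)$. Hence $D_r$ is the gradient of a convex function, is bounded by $R$, and is $R^2/r^2$-Lipschitz. Moreover, for $0<\lambda_0<\lambda_1$,*

$$
\int_{\lambda_0}^{\lambda_1}\mathbb EV\,\frac{d\lambda}{\lambda}\le\sqrt d\,\Big(1+\log\frac{\lambda_1}{\lambda_0}\Big).
\tag{2}
$$

Throughout, $c$ and $C$ are positive absolute constants unless stated otherwise.

## 4 Learning the Integral on the Whole Interval

### 4.1 Secant Iteration

A secant model $f(x,t,s)$ predicts the state at time $s$ as $x+(s-t)f(x,t,s)$. The interior-point distillation loss (SDEI) of [1] is

$$
\tfrac12\,\mathbb E\,\big|f(x_t,t,s)-v\big(x_t+(r-t)f^-(x_t,t,r),\,r\big)\big|^2,\qquad r\sim\mathcal U(t,s),
$$

where $f^-$ is a frozen copy of $f$. Fix $(x,t)$ and put $X_n(s)=x+(s-t)f_n(x,t,s)$. A gradient step of size $\eta$, taken in $L^2$ of the training distribution, is

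$$
X_{n+1}(s)=(1-\eta)X_n(s)+\eta\Big(x+\int_t^s v(X_n(r),r)\,dr+\xi_n(s)+\zeta_n(s)\Big).
\tag{3}
$$

Here $\zeta_n$ is sampling noise, with mean zero given $x$ and all earlier steps. The *one-sample estimate* replaces the integral by $(s-t)v(X_n(r),r)$ at a fresh uniform $r$. The term $\xi_n$ is an arbitrary error, such as that of an imperfect regression.

The iteration is *exact* if $\xi_n=\zeta_n=0$. The exact iteration with $\eta=1$ is Picard's. The *tangent initialization* is $f_0(x,t,s)=v(x,t)$. The *training time* is the sum of the step sizes. We write $X$ for the true solution with $X(t)=x$, and $\|\cdot\|$ for the root mean square norm over all randomness, including $x$.

### 4.2 Toward Noise

Our first result is a general statement about (3).

**Theorem 2 (Picard iteration without a Lipschitz constant).** *On a separable Hilbert space and an interval $[t,T]$, let*

$$
v(x,r)=g(x,r)-\nabla\phi_r(x)
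$$

*be measurable. Assume that $g(\cdot,r)$ is $a(r)$-Lipschitz, that $\phi_r$ is convex, and that $\nabla\phi_r$ is a selection of subgradients bounded by $b(r)$. Let $A=\int a$ and $B=\int b$ be finite, and let $X$ be a solution. Suppose that $0<\eta\le\frac12$ and that, for all $n$ and $s$,*

$$
\|X_0(s)-X(s)\|\le\varepsilon_0,\qquad\|\xi_n(s)\|\le\varepsilon,\qquad\|\zeta_n(s)\|\le\sigma.
$$

*(a) With $\varepsilon'=\varepsilon+\eta^{-1/2}e^{-n\eta/2}\varepsilon_0$,*

$$
\|X_n(s)-X(s)\|\le Ce^{CA}\Big(\frac{B+\sigma}{\log(1/\eta)}+\sqrt{B\varepsilon'}+\varepsilon'\Big).
$$

*(b) If $\nabla\phi_r$ is also $\ell(r)$-Lipschitz and $L=\int\ell$, then*

$$
\|X_n(s)-X(s)\|\le Ce^{C(A+\eta L)}\sqrt{1+L}\,\big(e^{-n\eta/2}\varepsilon_0+\varepsilon+\sqrt\eta\,\sigma\big).
$$

Part (a) does not require $\nabla\phi_r$ to be continuous. Part (b) replaces the classical factor $e^L$ by $e^{C\eta L}\sqrt{1+L}$. Applied to (1), the theorem gives a guarantee that is uniform over data distributions.

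**Theorem 3 (Toward noise).** *Let $0<t<s\le1$, $x\sim p_t$ and $\eta\le\frac12$. Run (3) from the tangent initialization, with either the integral or its one-sample estimate, and with errors of norm at most $\varepsilon\le R$. For every $d$, every $p$ and every $n\ge4\eta^{-1}\log(1/\eta)$,*

$$
\|X_n(s)-X(s)\|\le Ct^{-C}\Big(\frac{R}{\log(1/\eta)}+\sqrt{R\varepsilon}\Big).
\tag{4}
$$

*If also $\eta\le t^2/R^2$, then for every $n$,*

$$
\|X_n(s)-X(s)\|\le Ct^{-C}(1+R)\big(Re^{-n\eta/2}+\varepsilon+\sqrt\eta\,\sigma\big),
\tag{5}
$$

*where $\sigma=0$ for the integral and $\sigma\le4R/t^2$ for the one-sample estimate.*

For data in $[-1,1]^d$ we have $R=\sqrt d$, so (4) is a dimension-free bound on the error per coordinate. The logarithm in Theorem 2 cannot be improved.

**Proposition 4.** *For every $\eta\le1/20$ there is a finite-dimensional field on $[0,1]$ as in Theorem 2, with $g=0$ and $b=1$, and an initialization with $\varepsilon_0\le1$, for which the exact iteration satisfies $|X_n(1)-X(1)|\ge c/\log(1/\eta)$ for all $n$.*

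**Remark.** The mechanism is easiest to see for the exact iteration with $g=0$ and $\eta\to0$. In training time $\tau$, the error $e(r)$ satisfies $\partial_\tau e=-e-\int_t^r\delta$, where $\delta=\nabla\phi_r(X+e)-\nabla\phi_r(X)$. Let $\mathcal E$ be the integral over $r$ of the Bregman divergence of $\phi_r$ between $X+e$ and $X$. Then

$$
\frac{d\mathcal E}{d\tau}=-\int\langle\delta,e\rangle\,dr-\frac12\Big|\int\delta\,dr\Big|^2\le-\mathcal E .
$$

The square appears because the loss integrates the velocity. Toward data, it has the opposite sign.

### 4.3 Toward Data

Now start from pure noise, so that $t=1$ and $x=z$. Let $\mathcal P_d$, for $d\ge2$, be the set of distributions supported in the ball of radius $R=10\sqrt d$. We run the exact iteration from the tangent initialization with arbitrary step sizes $\eta_k\in(0,1]$, and put $\tau_n=\sum_{k<n}\eta_k$.

**Theorem 5 (Toward data).**

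*(a) For every $p\in\mathcal P_d$ and $s\in(0,1)$, with probability at least $1-Cd^{-1/8}$ over $z$, for all $n$,*

$$
|X_n(s)-X(s)|\le2R\exp\Big(C\frac{d}{\log d}\log\frac es-\frac{\tau_n}{2}\Big).
$$

*(b) For every $s\in(0,1/10]$ there is $c_s>0$ with the following property. For all large $d$ there is $p\in\mathcal P_d$, within total variation distance $d^{-10}$ of $\gamma_d$, such that for every schedule and every $n$ with $1\le\tau_n\le c_sd/\log d$,*

$$
\mathbb P\big(|X_n(s)-X(s)|\ge c_s\sqrt d\big)\ge0.9
\qquad\text{and}\qquad
W_1\big(\mathrm{Law}(X_n(s)),p_s\big)\ge c_s\sqrt d .
$$

For fixed $s\le1/10$ and a small fixed error per coordinate, the worst-case training time is thus $\Theta(d/\log d)$. Since $\eta_k\le1$, at least that many steps are needed, and $\eta_k=1$ attains this order.

In the hard example, a typical trajectory passes within distance $O(\log d/\sqrt d)$ of a region where a rare mode pulls with speed of order $\sqrt d$. The tangent initialization is diverted into this region. Each unit of training time then repairs only $O(\log d/d)$ of the time interval.

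### 4.4 One-Step Generation from the Noising Direction

Fix $t\in(0,1)$, and let $\Phi$ be the flow map from time $t$ to time $1$. The teacher's sampler solves the ODE down to time $t$ and then denoises, so it is $G^*=D_t\circ\Phi^{-1}$.

We first learn $\hat\Phi(x)=X_n(1)$ as in Theorem 3. We then freeze it and minimize

$$
\mathcal L(G)=\mathbb E\,\big|G(\hat\Phi(x_t))-x_0\big|^2 .
$$

As in the end-point losses of [1], the model supplies the input, and the target does not depend on the model. This second stage involves no bootstrapping.

**Theorem 6 (One-step generation).** *Let $\mathcal G$ be any class of $K$-Lipschitz maps, and let $\hat G\in\mathcal G$ minimize $\mathcal L$ over $\mathcal G$ up to $\varepsilon_G^2$. Then*

$$
\|\hat G-G^*\|_{L^2(\gamma_d)}\le\inf_{G\in\mathcal G}\|G-G^*\|_{L^2(\gamma_d)}+\varepsilon_G+2K\|\hat\Phi-\Phi\|_{L^2(p_t)} .
\tag{6}
$$

*Let $\epsilon\in(0,1)$ and suppose $\xi_n=0$.*

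*(a) The last term of (6) has root mean square at most $\epsilon R$ for a step size and a number of steps that depend only on $K$, $t$ and $\epsilon$. For the distribution of Theorem 5(b), a linear $1$-Lipschitz map is within $o(1)$ of $G^*$ as $d\to\infty$.*

*(b) Let $\mathcal G$ contain all $K$-Lipschitz maps, for a suitable $K=K(d,t,\epsilon)$. For every $p\in\mathcal P_d$, the exact iteration with $\eta\le t^2/R^2$ gives $\|\hat G-G^*\|_{L^2(\gamma_d)}\le\epsilon R+\varepsilon_G$ after training time $C\epsilon^{-2}\sqrt d\log(ed/t)$.*

### 4.5 Practical Choices

**Restricted models.** A model class that is linear in its dependence on $x$, such as a trained last layer, only has to approximate the true solution. It does not have to approximate the intermediate regression targets.

**Corollary 7.** *Let $\mathcal F\subset L^2(p_t;\mathbb R^d)$ be a closed subspace containing the identity map, and let $\varepsilon_{\mathcal F}=\sup_s\mathrm{dist}(X(s),\mathcal F)$. Run the exact iteration toward noise from $X_0(s)=sx/t$, projecting each iterate onto $\mathcal F$. Then (4) holds with $\varepsilon=\varepsilon_{\mathcal F}$.*

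**Guidance.** With conditional and unconditional denoisers $D^c,D^u$ and guidance scale $w\ge1$, the field toward data is $(wD^c_r-x)/r-(w-1)D^u_r/r$. The unconditional term has the convex sign. Theorem 2(a) therefore applies with $A$ determined by the conditional model and $w$. The unconditional distribution enters only through its radius.

## 5 Limitations

We analyze the interior-point loss in function space and in linear classes. We do not analyze the parameter dynamics of deep networks or the original end-point losses. An inexact teacher is covered only if its error along the model's own paths is small enough to be included in $\xi_n$.

The dimension-free step count from (4) is exponential in the inverse relative accuracy. Proposition 4 shows that this is necessary for general convex potentials, but its example is not a diffusion field. Theorem 5 assumes exact gradients, and its two parts are matched in $d$ for fixed $s$. Theorem 6(b) improves the training time at a small step size, and does not improve on the number of steps of undamped Picard iteration.

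## 6 Conclusion

Bootstrapping with the interior-point secant loss reaches the whole interval for every bounded data distribution. Toward noise it needs no Lipschitz constant and is dimension-free. Toward data it takes time $\Theta(d/\log d)$ in the worst case. A one-step generator can be trained while bootstrapping only in the first direction.

# Appendices

## A Proofs

### A.1 Proof of Proposition 1

The formula for $\nabla D_r$ follows by differentiating Bayes' rule. For (2), let $\Sigma_u=\mathrm{Cov}(x_0\mid\sqrt u\,x_0+z)$ and $m(u)=\mathbb E\operatorname{tr}\Sigma_u\le d/u$. We use the stochastic localization identity $m'(u)=-\mathbb E\|\Sigma_u\|_F^2$; see [24]. With $u=\lambda^2$ we have $V\le u\|\Sigma_u\|_F$. Integration by parts gives

$$
\int_{\lambda_0}^{\lambda_1}\mathbb EV^2\,\frac{d\lambda}\lambda\le-\frac12\int_{\lambda_0^2}^{\lambda_1^2}u\,m'(u)\,du\le d\Big(1+\log\frac{\lambda_1}{\lambda_0}\Big).
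$$

Now apply Cauchy–Schwarz. ∎

### A.2 Proof of Theorem 2

**Notation.** Fix $n\ge1$, and put $\theta=1-\eta$ and $J=\log(1/\eta)$. Define

$$
e_k=X_k-X,\qquad \delta_k=\nabla\phi_r(X_k)-\nabla\phi_r(X),\qquad h_k=g(X_k,r)-g(X,r).
$$

Let $w_k(s)=\int_t^s(h_k-\delta_k)\,dr$ and $u_k=w_k+\xi_k+\zeta_k$. Then $e_{k+1}=\theta e_k+\eta u_k$. We extend this recursion to $k=-1$ by setting $\xi_{-1}=e_0/\eta$ and $e_{-1}=\delta_{-1}=h_{-1}=\zeta_{-1}=0$.

For each $r$, the function

$$
\mathcal B(e)=\phi_r(X+e)-\phi_r(X)-\langle\nabla\phi_r(X),e\rangle
$$

is convex and nonnegative and vanishes at $0$. The vector $\delta_k$ is a subgradient of $\mathcal B$ at $e_k$.

On sequences indexed by $-1\le k\le n-1$, define

$$
\langle y,y'\rangle_*=\eta\sum_k\theta^{n-1-k}\,\mathbb E\langle y_k,y'_k\rangle .
$$

The weights sum to at most $1$. Hence $\|\delta\|_*\le2b$ and $\|\xi\|_*\le\varepsilon'$.

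**Filters.** Let $(Sy)_k=y_{k-1}$, with $(Sy)_{-1}=0$. After rescaling the coordinates by their weights, $\sqrt\theta S$ is the ordinary truncated shift. An analytic function of $\theta S$ is therefore a lower-triangular Toeplitz matrix, whose symbol is that function on the circle $|\omega|=\sqrt\theta$. These matrices commute. Taking the adjoint conjugates the symbol, and the norm of any Toeplitz matrix is at most the maximum modulus of its symbol.

The recursion reads $e=Fu$, where $F=\eta S(I-\theta S)^{-1}$. The symbol of $F$ has modulus $\eta\theta^{-1/2}/|1-\omega|\le3$. Let $\Lambda$ be the matrix with symbol

$$
\Lambda(\omega)=2+\log\frac1{1-\omega}.
$$

On the circle we have $1\le|\Lambda|\le CJ$, $|\operatorname{Im}\Lambda|\le\pi/2$ and $|1-\omega||\Lambda|\le C$. Also $|\Lambda|\ge J/4$ wherever $|1-\omega|\le\eta^{1/4}$. The symbol of $S$ is $\omega/\theta$, and $|\omega/\theta-1|=\theta^{-1/2}|1-\omega|$. It follows that

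$$
\|\Lambda\|\le CJ,\qquad\|F\Lambda^{-1}\|\le\frac{12}J+2\eta^{3/4}\le\frac CJ,\qquad\|S\Lambda-\Lambda^*\|\le C .
\tag{7}
$$

Expand $\Lambda(\omega)^2=\sum_jc_j\omega^j$. Then $c_0=4$, and $c_j=\frac2j\big(2+\sum_{i=1}^{j-1}\frac1i\big)$ for $j\ge1$. This sequence is nonincreasing and square summable. Since the $\zeta_k$ are orthogonal,

$$
\|F\zeta\|_*\le\sqrt\eta\,\sigma,\qquad\|S\Lambda^2\zeta\|_*\le C\sigma .
\tag{8}
$$

**Positivity.** For $i\ge1$, convexity and $\mathcal B(0)=0$ give

$$
\langle\delta_k,e_k-\theta^ie_{k-i}\rangle\ge\mathcal B(e_k)-\theta^i\mathcal B(e_{k-i}),
$$

where $e_j=0$ for $j<0$. The weighted sum of the right side over $k$ is nonnegative, because every negative term cancels a positive one. Thus $\langle\delta,(I-\theta^iS^i)e\rangle_*\ge0$. Moreover,

$$
(I-\theta^iS^i)e=\eta\sum_{j<i}\theta^jS^{j+1}u,\qquad S\Lambda^2=\sum_{i\ge1}(c_{i-1}-c_i)\sum_{j<i}\theta^jS^{j+1}.
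$$

Since $c_{i-1}\ge c_i$, we obtain, for each $r$,

$$
\langle\delta,S\Lambda^2u\rangle_*\ge0 .
\tag{9}
$$

**Part (a).** Let $U=\Lambda w$, so that $U=0$ at $r=t$. Adding (9) to the derivative of the energy gives, for almost every $r$,

$$
\frac12\frac d{dr}\|U\|_*^2\le\langle\Lambda h,U\rangle_*+\langle\delta,(S\Lambda-\Lambda^*)U\rangle_*+\langle\delta,S\Lambda^2(\xi+\zeta)\rangle_* .
$$

We have $\|h\|_*\le a\|e\|_*$ and $e=F\Lambda^{-1}U+F\xi+F\zeta$. So (7) and (8) give $\|\Lambda h\|_*\le Ca(\|U\|_*+J\varepsilon'+\sigma)$. Using $2\|U\|_*\le\|U\|_*^2/B+B$, we get

$$
\frac d{dr}\|U\|_*^2\le C\Big(a+\frac bB\Big)\|U\|_*^2+Ca(J\varepsilon'+\sigma)^2+Cb(B+J^2\varepsilon'+\sigma).
$$

If $B=0$, the terms containing $b$ are absent. Grönwall's inequality yields

$$
\|U\|_*\le Ce^{CA}\big(B+\sigma+J\varepsilon'+J\sqrt{B\varepsilon'}\big).
$$

It remains to bound $e_n=\eta\sum_k\theta^{n-1-k}u_k$. The contributions of $\xi$ and $\zeta$ have norms at most $\varepsilon'$ and $\sqrt\eta\sigma$. The contribution of $w$ is $\sum_jq_j\theta^jU_{n-1-j}$, where $\sum_jq_j\omega^j=\eta/((1-\omega)\Lambda(\omega))$. By Cauchy–Schwarz and Parseval, its squared norm is at most

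$$
\|U\|_*^2\cdot\operatorname*{avg}_{|\omega|=\sqrt\theta}\frac{\eta}{|1-\omega|^2|\Lambda|^2}\le\|U\|_*^2\Big(\frac{16}{J^2}+\sqrt\eta\Big).
$$

Here we split the circle at $|1-\omega|=\eta^{1/4}$ and used that $\eta|1-\omega|^{-2}$ has average $1$. This proves (a).

**Part (b).** For $k\ge0$, smoothness and convexity give

$$
\mathcal B(e_{k+1})\le\mathcal B(e_k)+\eta\langle\delta_k,u_k-e_k\rangle+\frac{\ell\eta^2}2|u_k-e_k|^2,\qquad
\langle\delta_k,e_k\rangle\ge\mathcal B(e_k)+\frac{|\delta_k|^2}{2\ell}.
$$

Also $\mathbb E\langle\delta_k,\zeta_k\rangle=0$ and $\langle\delta_k,\xi_k\rangle\le|\delta_k|^2/(2\ell)+\ell|\xi_k|^2/2$. Combine these, multiply by $\theta^{n-1-k}$ and sum. The terms in $\mathcal B$ telescope, leaving

$$
-\langle\delta,w\rangle_*\le\frac\ell2\big(\theta^n\varepsilon_0^2+\varepsilon^2+\eta\|u-e\|_*^2\big)\le C\ell\big(\eta\|w\|_*^2+\rho^2\big),
$$

where $\rho=e^{-n\eta/2}\varepsilon_0+\varepsilon+\sqrt\eta\sigma$.

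The part of $e$ produced by $\xi_{-1}$ is the sequence $(\theta^ke_0)_{k\ge0}$, whose squared norm is at most $\theta^{n-1}\varepsilon_0^2$. Hence $\|e\|_*\le3\|w\|_*+C\rho$, and

$$
\frac d{dr}\|w\|_*^2\le C(a+\eta\ell)\|w\|_*^2+C(a+\ell)\rho^2 .
$$

Grönwall's inequality and $\|e_n\|\le\|w\|_*+\rho$ prove (b). ∎

### A.3 Proofs of Theorem 3 and Corollary 7

Take $g=x/r$ and $\nabla\phi_r=D_r/r$. Then $A=\log(1/t)$, $B\le R/t$ and $L\le R^2/(2t^2)$. Since $(X/r)'=-D_r(X)/r^2$, both $X(s)$ and $X_0(s)$ are within $R(s-t)/t$ of $sx/t$. So $\varepsilon_0\le2R/t$.

To bound the sampling noise, put $Y_n(s)=X_n(s)-sx/t$. We claim that $\|Y_n(s)\|\le5R(s/t)^2$. This holds for $n=0$. If it holds for $n$, the sampled increment $(s-t)(Y_n(r)-D_r(X_n(r)))/r$ has norm at most

$$
\Big(s\int_t^s\frac{\|Y_n(r)\|^2}{r^2}\,dr\Big)^{1/2}+R\sqrt{s/t}\le4R(s/t)^2 .
$$

The same bound holds for its mean. Now $Y_{n+1}(s)$ is a convex combination of $Y_n(s)$ and this increment plus $\xi_n(s)$, which proves the claim. It also shows that $\sigma\le4R/t^2$.

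For $n\ge4\eta^{-1}\log(1/\eta)$ we have $\varepsilon'\le\varepsilon+2\eta^{3/2}R/t$. Theorem 2 now gives (4) and (5).

For the corollary, let $P$ be the orthogonal projection onto $\mathcal F$. The map $Y\mapsto PD_r(Y)$ is the gradient of a convex functional on $\mathcal F$ and is bounded by $R$. So Theorem 2(a) applies in $\mathcal F$, with $X$ replaced by the solution $X^{\mathcal F}$ of the projected ODE.

Put $y=X^{\mathcal F}-PX$ and $\delta=D_r(X^{\mathcal F})-D_r(X)$. Monotonicity gives $\langle\delta,X^{\mathcal F}-X\rangle\ge0$, so

$$
\frac12\frac d{dr}\|y\|^2=\frac{\|y\|^2-\langle\delta,y\rangle}r\le\frac{\|y\|^2+2R\varepsilon_{\mathcal F}}r .
$$

Thus $\|y\|^2\le2R\varepsilon_{\mathcal F}/t^2$. Since $\varepsilon_{\mathcal F}\le R/t$, the corollary follows. ∎

### A.4 Proof of Proposition 4

We build a periodic orbit that passes an oscillation down through about $\log(1/\eta)$ frequencies.

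Let $\omega_j=2^{-j}\pi/2$ for $0\le j\le m$, where $m$ is the largest index with $\omega_m\ge16\eta$. Put $\theta=1-\eta$ and $\mu_j=(e^{i\omega_j}-\theta)/\eta$. We work in $\mathbb C^{m+1}$ with its real inner product. Given Lipschitz functions $W_j(r)$ with $W_j(0)=0$, set

$$
e_n=\big(W_j\mu_j^{-1}e^{in\omega_j}\big)_j,\qquad\delta_n=\big(-W_j'e^{in\omega_j}\big)_j .
$$

Then $e_{n+1}=\theta e_n-\eta\int_0^r\delta_n$. Writing $-\overline{W_j'}\,W_j/\mu_j=P_j+iQ_j$, we have

$$
\langle\delta_n,e_n\rangle=\sum_jP_j,\qquad
\langle\delta_n,e_n-e_{n+k}\rangle=\sum_j\big[P_j(1-\cos k\omega_j)+Q_j\sin k\omega_j\big],
\tag{10}
$$

and

$$
\tfrac\eta2\big(|W_j|^2\big)'=Q_j\sin\omega_j+P_j(\theta-\cos\omega_j),\qquad|W_j'||W_j|=|\mu_j||P_j+iQ_j| .
\tag{11}
$$

We may prescribe $P_j$ and $Q_j$. They determine the derivatives of the modulus and the phase of $W_j$.

Split $[0,1]$ into $m+1$ equal stages. In stage $0$, take $Q_0=0$ and choose $P_0\ge0$ so that $|W_0|$ grows linearly to a value $A_0$.

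In stage $j\ge1$, only $W_{j-1}$ and $W_j$ are nonzero. Take $P_j=Q_j=Q\ge0$, $P_{j-1}=0$ and $Q_{j-1}=-Q/2$. The second expression in (10) is then

$$
Q\,(1-\cos k\omega_j)(1+\sin k\omega_j)\ge0 .
$$

By (11), we can choose $Q$ so that $|W_{j-1}|=A_{j-1}\cos\psi$ and $|W_j|=A_j\sin\psi$, where $\psi$ increases linearly from $0$ to $\pi/2$ and

$$
\frac{A_j^2}{A_{j-1}^2}=\frac{\sin\omega_j+\theta-\cos\omega_j}{\sin\omega_j\cos\omega_j}\in\Big[1-\frac\eta{\sin\omega_j},\ 1+C\omega_j\Big].
$$

Multiplying these ratios shows that $A_0/2\le A_j\le CA_0$. The numerator and denominator above, as well as $\eta|\mu_j|$ and $\eta|\mu_{j-1}|$, are all comparable to $\omega_j$. So (11) gives $|\delta_n|\le C(m+1)A_0$ in every stage. Take $A_0=c/(m+1)$, so that $|\delta_n|\le1$.

Define $\phi_r(x)=\max\{0,\max_n\langle\delta_n(r),x\rangle\}$. Both expressions in (10) are nonnegative and independent of $n$. Hence $\delta_n(r)$ is a subgradient of $\phi_r$ at $e_n(r)$. Inside each stage, $e_n\ne0$, and $e_n=e_{n'}$ implies $\delta_n=\delta_{n'}$. We can therefore select these subgradients, and select $0$ at the origin.

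Then $X\equiv0$ is a solution and $X_n=e_n$ is an exact iteration. Since $|\mu_j|\ge1$, we have $\varepsilon_0\le1$. Finally, $|e_n(1)|=A_m/|\mu_m|\ge A_0/66\ge c/\log(1/\eta)$. ∎

### A.5 Proof of Theorem 5(a)

We bound a Lipschitz constant in which one of the two points lies on the true trajectory.

Fix $r$ and $x$. Under the posterior given $x_r=x$, let $Z=\lambda(x_0-D_r(x))=\mathbb E[z\mid x]-z$ and $\psi(h)=\log\mathbb E[e^{\langle h,Z\rangle}\mid x]$. Bayes' rule gives

$$
\nabla\psi(h)=\lambda\big(D_r(x+rh)-D_r(x)\big).
$$

Suppose that $\psi(h)\le K|h|^2$ for all $h$. Since $\psi$ is convex and nonnegative, $|\nabla\psi(h)|\le4K|h|$. Therefore

$$
|v(x+e,r)-v(x,r)|\le\ell|e|\quad\text{for all }e,\qquad\ell=\frac1r+\frac{4K}{r(1-r)} .
\tag{12}
$$

For $\lambda\le d^{-1/4}$ we take $K=\lambda^2R^2/2$, by Hoeffding's lemma. For larger $\lambda$, let $Q=d+\log\mathbb E[e^{|z|^2/4}\mid x]$. Put $M=2\lambda R$ if $\lambda\le1$, and $M=4\sqrt Q$ otherwise. Then $M\ge d^{1/4}$, and

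$$
\log\mathbb E[e^{b|Z|}\mid x]\le Mb+b^2\qquad(b\ge0).
\tag{13}
$$

For $\lambda\le1$ this holds because $|Z|\le M$. For $\lambda>1$, use $|\mathbb E[z\mid x]|\le2\sqrt Q$, the inequality $b|z|\le\kappa|z|^2/4+b^2/\kappa$ with $\kappa=b/(b+\sqrt Q)$, and Jensen's inequality.

Let $b_0=\log d/(16M)$, which is at most $C$. For $|h|\ge b_0$, (13) gives $\psi(h)\le(16M^2/\log d+1)|h|^2$. For $|h|\le b_0$, we use $e^y\le1+y+y^2e^{|y|}$, Cauchy–Schwarz and $|Z|^2\le M^2e^{|Z|/M}$ to get

$$
\psi(h)\le|h|^2\sqrt V\,\mathbb E\big[|Z|^2e^{2b_0|Z|}\mid x\big]^{1/2}\le Cd^{1/16}M\sqrt V\,|h|^2 .
$$

So we may take $K=C(M^2/\log d+d^{1/16}M\sqrt V)$.

Now evaluate at $x=X(r)\sim p_r$ and integrate over $r\in[s,1]$, noting that $dr/(r(1-r))=-d\lambda/\lambda$. There are three contributions.

- The range $\lambda\le d^{-1/4}$ contributes $O(\sqrt d)$.
- We have $\mathbb Ee^Q\le e^{2d}$. By Jensen's and Markov's inequalities, the average of $Q$ over $\lambda>1$, with respect to $d\lambda/\lambda$, is at most $3d$ except with probability $e^{-d}$. On this event, $\int M^2\,d\lambda/\lambda\le Cd\log(e/s)$.
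- By Cauchy–Schwarz and (2), $\mathbb E\int M\sqrt V\,d\lambda/\lambda\le Cd^{3/4}\sqrt{\log d}\,\log(e/s)$.

Markov's inequality applied to the last contribution shows that, with probability at least $1-Cd^{-1/8}$,

$$
\int_s^1\ell\,dr\le C\frac d{\log d}\log\frac es .
$$

Finally, let $N_n=\sup_{r\in[s,1]}\exp(-2\int_r^1\ell)\,|X_n(r)-X(r)|$. By (12), $N_{n+1}\le(1-\eta_n/2)N_n$. Both $X_0(r)$ and $X(r)$ are within $R$ of $rz$, so $N_0\le2R$. ∎

### A.6 Proof of Theorem 5(b)

Set $\vartheta=10^{-5}s$ and $\nu=10^{-4}$. Let $\kappa\le\nu s/20$ be a sufficiently small constant depending on $s$. In this proof, $c$ and $C$ may depend on $s$ and $\kappa$, and $d$ is large.

**Step 1: The data.** Let $u_1,\dots,u_m$ be independent uniform unit vectors, where $m=\lceil e^{\kappa^2d/2}\rceil$. Let $q$ be uniform on $[\kappa/10,10\kappa/s]$. Independently, let $\varrho$ have the chi distribution with $d$ degrees of freedom, conditioned on $[\sqrt d/2,2\sqrt d]$. Consider the measure

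$$
\gamma_d+\frac{d^{-20}}m\sum_j\mathbb E_{q,\varrho}\,\mathcal N\big(q\varrho u_j,(1-q^2)I\big)+\frac{e^{-0.3d}}m\sum_j\mathcal N\big(\nu\sqrt d\,u_j,\tfrac12I\big).
$$

We call its three parts the *background*, the *traps* and the *triggers*. Let $p$ be its normalized restriction to the ball of radius $10\sqrt d$. Then $p$ is within $d^{-10}$ of $\gamma_d$ in total variation, and its mean $\bar x$ has norm at most $d^{-2}$.

For a component $\mathcal N(y,\varsigma^2I)$, put $\beta_\varsigma^2=(1-r)^2\varsigma^2+r^2\in[\frac13,1]$, and write $\beta=\beta_1$. The field of this component is

$$
-v=\frac{(1-r)\varsigma^2-r}{\beta_\varsigma^2}\,x+\frac r{\beta_\varsigma^2}\,y .
\tag{14}
$$

The field of the unrestricted mixture is the posterior average of (14).

For $|x|\le2\sqrt d$, the posterior of $x_0$ in each component is Gaussian, with covariance at most $I$ and mean of norm at most $4\sqrt d$. Its mass outside the ball of radius $10\sqrt d$ is at most $e^{-12d}$. So the restriction changes the field by at most $e^{-d}$ for $r\ge s$. All posterior weights below refer to the unrestricted mixture.

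Let $\mu(x,r)$ be the averaged coefficient of $x$ in (14). The coefficient equals $-\partial_r\log\beta_\varsigma$ and increases with $\varsigma^2\in[\frac12,1]$. Therefore $|\mu|\le3$, and $\mu\ge0$ for $r\le1/3$. Along any path, its positive and negative parts satisfy

$$
\int\mu^+dr\le\log\sqrt2<0.35,\qquad\int\mu^-dr\le\log\sqrt3<0.55 .
\tag{15}
$$

**Step 2: The trap densities.** Let $mF_j(x,r)$ be the density at time $r$ of $\mathbb E_{q,\varrho}\,\mathcal N(q\varrho u_j,(1-q^2)I)$, divided by that of the background. Put $\varsigma^2=1-q^2$ and $w=\frac{(1-r)q}{\beta\beta_\varsigma}x$. The substitution $\varrho\mapsto\varrho\beta/\beta_\varsigma$ gives

$$
mF_j=\frac1{\pi_0}\,\mathbb E_q\int_{I_q}e^{\varrho\langle u_j,w\rangle-|w|^2/2}\,\chi_d(d\varrho).
\tag{16}
$$

Here $\chi_d$ is the unconditioned chi law, $\pi_0=\chi_d([\sqrt d/2,2\sqrt d])\in[\frac12,1]$, and

$$
[0.6\sqrt d,2\sqrt d]\subset I_q\subset[\sqrt d/2,3\sqrt d].
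$$

For $|x|\le2\sqrt d$ we have $|w|\le\sqrt d/4$. Also $(1-r)/(\beta\beta_\varsigma)\le1.25$, and this ratio is at least $1$ for $r\le1/3$. Differentiating (16) in $x$ gives

$$
|\nabla\log F_j|\le\frac{80\kappa\sqrt d}s,\qquad\langle\nabla\log F_j,u_j\rangle\ge\frac{\kappa\sqrt d}{40}\quad\text{if }r\le\tfrac13 .
\tag{17}
$$

**Step 3: A good event.** Let $t_j=\langle u_j,z/|z|\rangle$, and let $*$ be the maximizing index. We claim that the following hold with probability at least $0.95$.

1. We have $|z|/\sqrt d\in[0.99,1.01]$ and $\langle u_i,u_j\rangle\le\frac12$ for $i\ne j$. Also $t_*\in[\kappa/2,2\kappa]$ and $(1-t_*^2)^{-d/2}\ge m/d^3$.
2. We have $\sum_{j\ne*}\exp(-\nu sd(t_*-t_j)/2)\le\vartheta/2$.
3. For all $r$ and $|x|\le2\sqrt d$, we have $\sum_{j\ne*}F_j\le d^4$ if $x\in\mathrm{span}(z,u_*)$, and $F_*\le d^4$ if $x\in\mathrm{span}(z)$.

Let $\Gamma(y)=\mathbb P(t_1\ge y)$, so that $\Gamma(y)\le e^{-dy^2/2}$ for $y\ge0$. Gaussian concentration and union bounds give the conditions on $|z|$ and on the pairs, and $0<t_*\le2\kappa$, with probability $1-o(1)$.

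The density $\varphi$ of $t_1$ is proportional to $(1-y^2)^{(d-3)/2}$, with normalizing factor at least $1$. Its logarithmic derivative is at least $-4\kappa d$ for $y\le3\kappa$. Integrating over $[y,y+1/(\kappa d)]$ shows that

$$
\varphi(y)/\Gamma(y)\le e^4\kappa d\qquad(y\le2\kappa).
$$

With probability at least $1-e^{-d}$ we have $\Gamma(t_*)\le d/m$. Then $(1-t_*^2)^{d/2}\le\varphi(t_*)\le d^3/m$, which also forces $t_*\ge\kappa/2$. This proves item 1.

The same bound on $\varphi/\Gamma$ shows that the $j$th term in item 2 is at most $(\Gamma(t_*)/\Gamma(t_j))^P$, where $P=\nu s/(2e^4\kappa)$. The $\Gamma(t_j)$ are independent and uniform, so the sum of these bounds has expectation

$$
m(m-1)\int_0^1(1-y)^{m-2}\int_y^1(y/y')^P\,dy'\,dy\le\frac1{P-1}.
$$

For small $\kappa$, item 2 therefore fails with probability at most $0.01+o(1)$.

For item 3, let $k(u,w)$ be the integral in (16) taken over $[\sqrt d/2,3\sqrt d]$. Its mean over uniform $u$ is at most $1$, and $\log k$ is $4\sqrt d$-Lipschitz on $|w|\le\sqrt d$. Condition on $z$, $*$ and $u_*$, with $t_*>0$. Each other $u_j$ then has density at most $2$ on the sphere. So $\frac1m\sum_{j\ne*}k(u_j,w)$ has conditional mean at most $2$ for each $w$.

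The disc of radius $\sqrt d$ in $\mathrm{span}(z,u_*)$ has a $d^{-1/2}$-net of $O(d^2)$ points. Markov's inequality bounds the average above by $Cd^3$ on the whole disc, with probability $1-1/d$. This proves the first assertion, by (16). The second follows in the same way, summing over all $j$ and conditioning only on $z$.

By Fubini's theorem, we can fix $u_1,\dots,u_m$ so that items 1–3 hold with probability at least $0.95$ over $z$. Fix such a $z$.

**Step 4: The field on a cone.** Call $x$ *admissible at time* $r\in[s,1]$ if $x=\alpha z+au_*+b$, where

$$
s\le\alpha\le1.6,\qquad0\le a\le\sqrt d/10,\qquad|b|\le\vartheta a+1/d,\qquad a=0\ \text{ if }r\ge\tfrac13 .
$$

Such points satisfy $|x|\le2\sqrt d$.

We first show that $F_*(\alpha z,r)\ge d^{-5}$ for $r\le1/3$. Put $\varrho_*=\sqrt{d/(1-t_*^2)}$. There is $q_*\in[\kappa/5,3\kappa/s]$ for which $|w|=\varrho_*t_*$. At $(q_*,\varrho_*)$, the exponential in (16) equals $e^{\varrho_*^2t_*^2/2}$. By Stirling's formula, the chi density there is at least $c(\varrho_*/\sqrt d)^de^{-(\varrho_*^2-d)/2}$. The product of these two quantities is $c(1-t_*^2)^{-d/2}$. The integrand changes by a bounded factor when $|q-q_*|\le1/d$ and $|\varrho-\varrho_*|\le d^{-1/2}$. By item 1, $F_*(\alpha z,r)\ge cd^{-9/2}\ge d^{-5}$.

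For admissible $x$ and $r\le1/3$, (17) and item 3 now give

$$
F_*\ge d^{-6}e^{\kappa\sqrt d\,a/80},\qquad\sum_{j\ne*}F_j\le2d^4e^{\kappa\sqrt d\,a/160}\le2d^7\sqrt{F_*} .
\tag{18}
$$

The traps with $j\ne*$ thus have total posterior weight at most

$$
\frac{2d^{-13}\sqrt{F_*}}{1+d^{-20}F_*}\le d^{-3}.
$$

For $r\ge1/3$, item 3 and (17) bound the weight of all traps by $4d^{-16}$.

Next consider the triggers, for which $\varsigma^2=\frac12$. The logarithm of their total weight relative to the background is within $7\nu d$ of

$$
-0.3d+\frac d2\log\frac{\beta^2}{\beta_\varsigma^2}-\frac{|x|^2}2\big(\beta_\varsigma^{-2}-\beta^{-2}\big).
\tag{19}
$$

For $r\ge1/3$ we have $\beta^2/\beta_\varsigma^2\le5/3$, so their weight is at most $e^{-0.04d}$.

For $r\le1/3$, the weight of trigger $j$ divided by that of trigger $*$ is $\exp\big((1-r)\beta_\varsigma^{-2}\nu\sqrt d\,\langle x,u_j-u_*\rangle\big)$, where $(1-r)\beta_\varsigma^{-2}\in[1,3]$. By item 1,

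$$
\langle x,u_j-u_*\rangle\le-\alpha|z|(t_*-t_j)-\frac a2+2|b|\le-\alpha|z|(t_*-t_j)+\frac2d .
$$

By item 2, the triggers with $j\ne*$ have total weight at most $\vartheta$ times that of trigger $*$.

Substituting these bounds into (14), we find that at admissible points

$$
-v(x,r)=\mu x+\Omega u_*+E,\qquad0\le\Omega\le\nu\sqrt d,\qquad|E|\le\vartheta\Omega+d^{-2}.
\tag{20}
$$

Here $\Omega$ is the contribution of the means of trap $*$ and trigger $*$ when $r<1/3$, and $\Omega=0$ otherwise.

Suppose $r<1/3$ and the background has weight at most $\frac12$. Then trap $*$ and trigger $*$ together have weight at least $\frac13$. Their means have length at least $\kappa\sqrt d/20$, so

$$
\Omega\ge\Omega_0:=s\kappa\sqrt d/60 .
$$

This happens in each of the following two cases.

- **(Trap)** $a\ge\underline a:=2080\log d/(\kappa\sqrt d)$. Indeed, (18) then gives $d^{-20}F_*\ge1$.
- **(Trigger)** $r\le1/8$ and $|x|^2\le d/50$. Indeed, $\beta^2/\beta_\varsigma^2\ge100/51$ and $\beta_\varsigma^{-2}-\beta^{-2}\le2$, so (19) is at least $0.016d$.

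**Step 5: The iterates stay admissible.** Write $X_n(r)=\alpha_nz+a_nu_*+b_n$, starting from $\alpha_0=r$, $a_0=0$ and $b_0=(1-r)\bar x$. By (20), we can define each new coefficient as $1-\eta_n$ times the old one plus $\eta_n$ times, respectively,

$$
1+\int_r^1\mu\alpha_n,\qquad\int_r^1(\mu a_n+\Omega),\qquad\int_r^1(\mu b_n+E).
$$

We check admissibility by induction, with the stronger bound $|b_n|\le\vartheta a_n+d^{-2}e^{4(1-r)}$.

By (15), the first expression lies in $[0.12,1.56]$. The second vanishes for $r\ge1/3$. It is nonnegative because $\mu\ge0$ wherever $a_n\ne0$, and it is at most $(0.035+\nu)\sqrt d$. The norm of the third is at most $\vartheta$ times the second, plus

$$
d^{-2}\int_r^1\big(3e^{4(1-r')}+1\big)dr'\le d^{-2}e^{4(1-r)} .
$$

This completes the induction. In particular,

$$
a_{n+1}(r)\ge(1-\eta_n)a_n(r)+\eta_n\int_r^1\Omega(X_n(r'),r')\,dr' .
\tag{21}
$$

**Step 6: The trapped interval shrinks slowly.** For $r\le1/8$ we have $|X_0(r)|\le0.127\sqrt d$. Each step moves the iterate by at most $11\eta_n\sqrt d$. So the trigger case holds on $[s,1/8]$ as long as $\tau_n\le10^{-3}$.

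Let $n_0$ be the first index with $\tau_{n_0}>10^{-3}$. By (21), on $[s,r_0]$ with $r_0=0.12$, we have $a_{n_0}\ge c\sqrt d\ge2\underline a$.

Suppose that $a_{n_k}\ge2\underline a$ on $[s,r_k]$. Let $n_{k+1}$ be the first index $n$ with $\prod_{i=n_k}^{n-1}(1-\eta_i)<\frac12$. For $n_k\le n<n_{k+1}$, (21) gives $a_n\ge\underline a$ on $[s,r_k]$, so the trap case holds there. Applying (21) again,

$$
a_{n_{k+1}}(r)\ge\tfrac12\Omega_0(r_k-r)\ge2\underline a\qquad\text{for }s\le r\le r_{k+1}:=r_k-4\underline a/\Omega_0 .
$$

Each such period takes training time more than $\frac12$, and $4\underline a/\Omega_0=C\log d/d$. If some $n_k$ does not exist, the preceding period lasts forever.

Hence $\Omega\ge\Omega_0$ on $[s,0.11]$ at every step up to training time $cd/\log d$. For $1\le\tau_n\le cd/\log d$, (21) gives

$$
a_n(s)\ge(1-e^{-1})\Omega_0/100\ge c\sqrt d .
$$

**Step 7: Conclusion.** Let $\bar F=\sum_jF_j(\cdot,s)$. By (18), with probability at least $0.95$, the output $X_n(s)$ lies in

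$$
\{|x|\le2\sqrt d,\ \bar F\ge e^{cd}\}.
$$

The function $\bar F$ has mean $1$ under the background, which is within $d^{-10}$ of $p_s$. So $p_s$ gives mass $1-o(1)$ to $\{|x|\le2\sqrt d,\ \bar F\le d\}$. By (17), the two sets are at distance at least $c\sqrt d$. Since $X(s)\sim p_s$, both conclusions follow. ∎

### A.7 Proof of Theorem 6

Condition on the training randomness. Since $\hat\Phi(x_t)$ is a function of $x_t$,

$$
\mathcal L(G)=\|G\circ\hat\Phi-D_t\|_{L^2(p_t)}^2+\mathbb E|x_0-D_t(x_t)|^2 .
$$

Also $\|G\circ\Phi-D_t\|_{L^2(p_t)}=\|G-G^*\|_{L^2(\gamma_d)}$. Replacing $\Phi$ by $\hat\Phi$ changes this norm by at most $K\|\hat\Phi-\Phi\|_{L^2(p_t)}$. Applying this to $\hat G$ and to an arbitrary $G\in\mathcal G$ proves (6).

**Part (a).** The first claim follows from (4). For the second, let $D_r^0(x)=(1-r)x/\beta_r^2$ be the denoiser of $\gamma_d$, where $\beta_r^2=(1-r)^2+r^2$. Bayes' rule gives

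$$
p_r(x)\,(D_r-D_r^0)(x)=\int\big(x_0-D_r^0(x)\big)\,\mathcal N\big(x;(1-r)x_0,r^2I\big)\,(p-\gamma_d)(dx_0).
$$

Integrating the norm and applying Cauchy–Schwarz yields $\mathbb E|D_r-D_r^0|(x_r)\le Cd^{-4}$. Along the true flow, $(X/\beta_r)'=-(D_r-D_r^0)(X)/(r\beta_r)$.

It follows that $G(z)=(1-t)z/\beta_t$ satisfies $\mathbb E|G-G^*|\le Cd^{-4}/t$. Both maps have $L^4$ norm $O(\sqrt d)$. By interpolation, their $L^2$ distance tends to zero.

**Part (b).** Let $H(z)=\int V\,d\lambda/\lambda$ along the trajectory from $z$ at time $1$ down to time $t$. Use $V\le\lambda^2R^2$ for $\lambda\le1/R$, and (2) for larger $\lambda$. This gives $\mathbb EH\le C\sqrt d\log(ed/t)$. So for $H_0=C\epsilon^{-2}\sqrt d\log(ed/t)$, the set $\mathcal S=\{H\le H_0\}$ has probability at least $1-\epsilon^2/16$.

For $r\ge t$, moving $x$ by at most $t^2/(2R)$ multiplies the posterior density by at most $e$. It therefore at most triples $V$. Moreover, $-\nabla v\preceq\frac V{r(1-r)}I$.

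Consequently, if $z\in\mathcal S$ and $e^{3H_0}|z-z'|<t^2/(2R)$, the trajectories from $z$ and $z'$ stay within $e^{3H_0}|z-z'|$ of each other. For more distant pairs we use $|G^*|\le R$. Since $D_t$ is $R^2/t^2$-Lipschitz, $G^*$ is Lipschitz on $\mathcal S$ with constant $K=4R^2t^{-2}e^{3H_0}$.

Extend $G^*|_{\mathcal S}$ by Kirszbraun's theorem and project onto the ball of radius $R$. The resulting $K$-Lipschitz map is within $\epsilon R/2$ of $G^*$ in $L^2(\gamma_d)$. By (5), the last term of (6) is at most $\epsilon R/2$ once $n\eta\ge C\epsilon^{-2}\sqrt d\log(ed/t)$. ∎
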